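# The Best Latent Space for Distribution Matching: Common Information and the Limits of Unpaired Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Space Distribution Matching (LSDM) fits a conditional generator by minimizing an empirical 1-Wasserstein distance, in a geometry supplied by an autoencoder. We ask how many paired samples this step needs when the geometry is chosen as well as possible. We consider data with $k$ independent sites, $n=e^{kR+o(k)}$ pairs, and lossless, possibly nonlinear, encoders acting on blocks of sites. The goal is full recall: the learned law should miss no event of positive probability. We prove that no geometry achieves this goal when $R$ is below Wyner's common information between predictor and response. For continuous codes, the learned law is then singular to the true one. The bound is exact for every latent Gaussian model and for symmetric binary data. In the latent Gaussian model we also find the exact threshold for geometries chosen from the marginal laws alone, which is all that unpaired data reveal. This threshold can exceed the common information by a factor proportional to the latent dimension, and Gaussian codes that are isotropic at each site attain it.

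## 1 Introduction

Latent generative models divide their work between two stages. An autoencoder assigns coordinates to the responses, and a conditional generator is then trained in those coordinates. The division is attractive in semi-supervised problems, because the first stage needs no predictors.

Chong and Feng (2026) formalize this scheme as LSDM. Step 1 trains an encoder $E$ and a decoder $D$ on the responses. Step 2 matches the empirical joint laws of real and generated pairs in the 1-Wasserstein distance, either after decoding (cLSDM) or in the latent space (dLSDM). In fixed dimension, they prove the same convergence rate for both variants.

Perfect reconstruction leaves the latent coordinates undetermined: $(\phi\circ E,\,D\circ\phi^{-1})$ reconstructs as well as $(E,D)$ for any invertible $\phi$. The Wasserstein distance, however, depends on $\phi$. This raises the question of the present paper. *How many pairs does Step 2 need in the best latent space, and can unpaired data find that space?*

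### 1.1 Related Work

Recent analyses of conditional generation give fixed-dimensional rates, both with unlabeled data (Liu et al., 2026; Su et al., 2026) and without (Park et al., 2026). In high dimension, empirical Wasserstein objectives can require exponentially many samples (Arora et al., 2017). They can favor degenerate generators (Stanczuk et al., 2021), as can their entropic versions (Reshetova et al., 2024). Adler and Öktem (2018) observed collapse in the conditional setting. These negative results concern a given ground metric. We optimize over the metric and determine the exponent.

Our methods come from information theory. Saldi et al. (2015) connect random codebooks with information-constrained transport, and our Proposition 2.1 adapts that connection. Wyner (1975) introduced common information, and Gastpar and Sula (2020) relate it to canonical correlations. The closest results concern lossy coding of two sources. Gray (1973) gave a lower bound on the joint rate-distortion function that is tight when the optimal backward channel factorizes. Xu et al. (2013) relate tightness of this bound to common information; see also Viswanatha et al. (2014). Our key step is to show that full recall *forces* the factorization. The analyticity argument in Theorem 3.2(b) follows an idea of Rose (1994).

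### 1.2 Contributions

This paper makes three contributions. (1) We show that Wyner's common information is a barrier for cLSDM and dLSDM in every geometry of Definition 2.1, with no parametric assumption on the data. (2) We show that the barrier is the exact threshold for latent Gaussian and symmetric binary data. (3) In the latent Gaussian model, we determine the exact cost of choosing the geometry without seeing pairs, with a lower bound that covers nonlinear encoders.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

### 1.3 Notations

Norms are Euclidean and logarithms are natural. We write $I$ for mutual information, $\mathrm{KL}$ for relative entropy, and $c(u,u')=\|u-u'\|^2$. The notation $A-B-C$ denotes a Markov chain. Wyner's common information is
$$C_W(X;Y)=\inf\{I(X,Y;W):\ X-W-Y\}.$$
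Spaces of probability measures carry the weak topology, with a bounded metric $d_w$.

## 2 Distribution Matching in a Given Geometry

### 2.1 Geometries and generators

An observation consists of $k$ independent sites $(X^l,Y^l)$, such as image patches, each distributed as a pair of random vectors $(X,Y)\sim P$. Step 2 receives $n$ independent observations. We let $k\to\infty$ with $k^{-1}\log n\to R\in(0,\infty)$, and call $R$ the *rate*.

**Assumption 2.1 (Positivity).** $X$ and $Y$ are dependent, and $P$ has the same null sets as $P_X\otimes P_Y$.

Call a law *tame* if it has compact support or a Lebesgue density on its affine hull.

**Definition 2.1 (Geometry).** A geometry is a pair $(F,T)$ of Borel injections into Euclidean spaces such that $S=F(X)$ and $V=T(Y)$ have tame laws with finite second moments. A geometry of *block length* $b$ is a geometry for $P^{\otimes b}$.

We write $\pi$ for the law of $U=(S,V)$, $\pi_S,\pi_V$ for its marginals, and $\mathcal S,\mathcal V$ for their supports. For block length $b$, all definitions below apply with blocks as sites and with $bR$ in place of $R$. The word "geometry" includes all fixed block lengths.

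In dLSDM, $F=\mathrm{id}$ and $T=E$. In cLSDM with a lossless autoencoder, $F=T=\mathrm{id}$. Allowing a predictor encoder $F$ strengthens the lower bounds. We grant Step 1 its ideal outcome: the geometry is fixed, reconstruction is exact, and generated sites lie in $\mathcal V$.

Let $\mathbf U_i=(\mathbf S_i,\mathbf V_i)$ be the encoded observations, and let $\eta_i$ be independent Gaussian noise vectors. A generator $G$ maps $(\mathbf S,\eta)$ to $\mathcal V^k$; it need not act site by site. With $\mathbf U_i'=(\mathbf S_i,G(\mathbf S_i,\eta_i))$, the normalized Step 2 objective is
$$\widehat J(G)=\frac1{\sqrt k}\,W_1\Big(\frac1n\sum_{i=1}^n\delta_{\mathbf U_i},\ \frac1n\sum_{i=1}^n\delta_{\mathbf U_i'}\Big).$$
Let $\widehat G$ minimize $\widehat J$ over a class $\mathcal G_k$, up to an error $o_P(1)$. We examine a generator through $\nu_G$, the empirical law of the $k$ sites of a fresh sample $(\mathbf S,G(\mathbf S,\eta))$.

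### 2.2 The learned law

Let $\mathcal N$ be the set of laws on $\mathcal S\times\mathcal V$ with first marginal $\pi_S$ and finite second moment. Put $\mu(s)=\mathbb E[V\mid S=s]$ and $\sigma^2=\mathbb E\|V-\mu(S)\|^2$. For $\nu\in\mathcal N$, define
$$\mathsf M(\nu)=\sigma^2+\int\|v-\mu(s)\|^2\,d\nu,$$
$$\mathsf D_R(\nu)=\inf\{\mathbb E\,c(U,U'):\ U\sim\pi,\ U'\sim\nu,\ I(U;U')\le R\}.$$
The first is the limiting squared cost of matching each generated sample to the observation whose predictor it shares. The second is the cost of matching it to a different observation. Set $\Phi_R=\min\{\mathsf M,\mathsf D_R\}$ and $\mathsf D(R)=\inf_{\nu\in\mathcal N}\mathsf D_R(\nu)$. All these infima are attained (Section A.1). Let $\mathcal N^*$ be the set of minimizers of $\Phi_R$.

**Assumption 2.2 (Generator Class).**

- (a) There is a constant $B$ with $\|G\|\le B\sqrt k$ for all $G\in\mathcal G_k$.
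- (b) For every $\delta>0$, the class $\mathcal G_k$ has a uniform $\delta\sqrt k$-cover of size $e^{o(n)}$.
- (c) For some $\nu^*\in\mathcal N^*$ there are $G_k\in\mathcal G_k$ with $\mathbb E\|G_k-G_k^*\|=o(\sqrt k)$, where $G_k^*$ draws the sites independently from $\nu^*(\cdot\mid S^l)$.

Since $n$ is exponential in $k$, condition (b) permits very large models while excluding memorization. Condition (c) only asks the class to approximate one fixed sitewise map. The class may also contain the true generator.

**Proposition 2.1 (Limit of Step 2).** Under Assumption 2.2, $d_w(\nu_{\widehat G},\mathcal N^*)\to0$ in probability.

We use recall in the sense of Sajjadi et al. (2018).

**Definition 2.2 (Success).** A law $\nu\in\mathcal N$ has *full recall* if $\pi\ll\nu$. A geometry *succeeds at rate $R$* if every $\nu\in\mathcal N^*$ has full recall.

Full recall is much weaker than consistency, and it does not depend on coordinates. It therefore lets us compare different geometries.

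## 3 Theoretical Analysis

Assumption 2.1 is in force throughout.

### 3.1 A barrier for all autoencoders

Write $U'=(S',V')$. Our lower bounds rest on the following theorem.

**Theorem 3.1 (Structure under Full Recall).** Suppose that $(U,U')$ attains $\mathsf D(R)>0$ and that the law of $U'$ has full recall. Then:

- (a) $S-S'-V'-V$ is a Markov chain.
- (b) $I(S;S')+I(V;V')=R+I(S;V)$.
- (c) The laws of $(S,S')$ and $(V,V')$ are determined by $\pi_S$, $\pi_V$ and the number $R+I(S;V)$.

Thus full recall forces the optimal matching to perturb predictor and response independently. All their dependence must pass through the generated sample, which carries only $R$ nats per site about its match.

**Theorem 3.2 (Common Information Barrier).** If $R<C_W(X;Y)$, then no geometry succeeds at rate $R$. More precisely, in every geometry:

- (a) No $\nu\in\mathcal N^*$ has full recall, unless $\mathsf M$ is constant on $\mathcal N$.
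- (b) If $\pi$ has a Lebesgue density, then every $\nu\in\mathcal N^*$ is singular with respect to $\pi$.

The exception in (a) is the degenerate case in which all codes are equidistant from their conditional mean.

### 3.2 The best latent space

Let $R_{\rm aware}$ be the infimum of the rates at which some geometry, chosen with knowledge of $P$, succeeds.

**Definition 3.1 (Latent Gaussian Model).** Here $X\sim N(0,I_p)$ and $Y=D^*(Z)$, where $Z\sim N(0,I_m)$ and $D^*$ is a Borel injection. The pair $(X,Z)$ is jointly Gaussian, and $\Sigma=\mathbb E XZ^\top$ has singular values $1>r_1\ge\dots\ge r_{\min(p,m)}\ge0$ with $r_1>0$. We write $I_0=I(X;Y)=-\frac12\sum_i\log(1-r_i^2)$.

**Theorem 3.3 (Attainment of the Barrier).**

(a) In the latent Gaussian model,
$$R_{\rm aware}=C_W(X;Y)=\sum_i\log\frac1{1-r_i}-I_0 .$$

(b) If $X,Y$ are uniform bits with $P(X\ne Y)\in(0,\frac12)$, then again $R_{\rm aware}=C_W(X;Y)$.

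The values of $C_W$ are known (Wyner, 1975; Xu et al., 2013; Satpathy and Cuff, 2015). The theorem identifies them as sample-size exponents.

**Remark (The optimal coordinates).** In (a), the geometry uses the canonical variates of $(X,Z)$. As $R$ approaches the threshold, it gives the $i$th predictor variate variance $\sqrt{r_i}/(1-r_i)$ and the $i$th latent variate variance $1/(1-r_i)$. The code of one site in each long block is also magnified. This stops generated samples from being matched to their own observations, at negligible cost in rate.

### 3.3 Limits of unpaired data

The optimal coordinates depend on $\Sigma$, whereas Step 1 never sees a pair. Fix $D^*$ and the singular values, and let $\Sigma$ range over all matrices with those singular values. These models have the same marginals, so no amount of unpaired responses or unpaired predictors distinguishes them. Let $R_{\rm blind}$ be the infimum of the rates at which one geometry succeeds for all of them.

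**Theorem 3.4 (Exact Threshold without Pairs in Step 1).** In the latent Gaussian model,
$$R_{\rm blind}=\min_{\substack{\alpha,\beta\in(0,1)\\ \alpha\beta=r_1^2}}\Big\{\frac p2\log\frac1{1-\alpha}+\frac m2\log\frac1{1-\beta}\Big\}-I_0. \tag{1}$$
Below this rate, every geometry fails on a nonempty relatively open set of matrices $\Sigma$. Above it, dLSDM succeeds for all $\Sigma$ with an encoder that returns a scalar multiple of $Z^l$ at each site $l$.

For $p=m$, the two thresholds are
$$R_{\rm aware}=\sum_{i=1}^m\log\frac1{1-r_i}-I_0,\qquad R_{\rm blind}=m\log\frac1{1-r_1}-I_0 .$$
An encoder trained without pairs pays for every latent direction as though it were the most predictable one. For example, take $p=m=16$ and a single nonzero correlation $r_1=0.9$. Then $R_{\rm aware}\approx1.47$, while $R_{\rm blind}\approx36.0$.

The gap does not rely on encoding the predictor. For $p=1$, dLSDM attains $R_{\rm aware}$, which does not depend on $m$, whereas $R_{\rm blind}\ge(m-1)I_0$.

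**Remark (Gaussian priors).** Chong and Feng (2026) suggest regularizing Step 1 toward a Gaussian prior. In this model, Theorem 3.4 shows that Gaussian codes with tuned scales are optimal among all geometries based on the marginals. No nonlinear reparametrization improves on them.

### 3.4 Comparing cLSDM and dLSDM

Decoding cancels any change of latent coordinates, so only dLSDM can benefit from a good geometry.

**Corollary 3.5 (Exponential Separation).** In the latent Gaussian model, let $p=m=1$ and $Y=\lambda Z$. For every $\lambda>0$ and every $R>\frac12\log\frac{1+r_1}{1-r_1}$, dLSDM succeeds with some linear autoencoder. With any lossless autoencoder, cLSDM fails whenever $R\le\frac12\log\frac1{\lambda^2(1-r_1^2)}$.

The ratio of the two exponents is unbounded as $\lambda\to0$.

## 4 Discussions

The latent geometry determines the exponent in the number of pairs that Step 2 needs for full recall. Common information bounds this exponent from below. In the latent Gaussian model, the bound is attained, and the loss from choosing the geometry with unpaired data is given exactly by (1).

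Like the theory of Chong and Feng (2026), these results concern minimizers of the exact empirical Wasserstein distance. They do not conflict with consistency in fixed dimension, and they are not lower bounds for other estimators or for restricted critics. They also assume independent sites and blockwise encoders. We do not know whether $R_{\rm aware}=C_W$ for every law satisfying Assumption 2.1.

# Supplementary Material

For a coupling $\gamma$, write $\gamma_1,\gamma_2$ for its marginals and $I(\gamma)=\mathrm{KL}(\gamma\|\gamma_1\otimes\gamma_2)$. For a given $\epsilon>0$, on any Euclidean space, put
$$K(a,a')=e^{-\|a-a'\|^2/\epsilon},\qquad K\omega(a')=\int K(a,a')\,\omega(da).$$

## A Proofs of Main Results

### A.1 Proof of Proposition 2.1

**Existence of minimizers.** Choose a bounded continuous $\mu_\delta$ within $\delta$ of $\mu$ in $L^2(\pi_S)$. For any law $\nu$ on $\mathcal S\times\mathcal V$, set
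$$m_\delta(\nu)=\Big(\sigma^2+\int\|v-\mu_\delta(s)\|^2d\nu\Big)^{1/2}.$$
This function is lower semicontinuous, and $|m_\delta-\sqrt{\mathsf M}|\le\delta$ on $\mathcal N$. Hence $\mathsf M$ is lower semicontinuous on $\mathcal N$. The maps $\gamma\mapsto\int c\,d\gamma$ and $\gamma\mapsto I(\gamma)$ are also lower semicontinuous. Minimizing sequences have bounded second moments and are therefore tight, so all the infima are attained. Write $\Phi^*=\min\Phi_R$ and $J(G)=\mathbb E\widehat J(G)$.

**Uniform concentration.** In both empirical measures, project $\mathbf S_i$ and $\mathbf V_i$ onto centered balls of radius $B'\sqrt k$, where $B'^2>\mathbb E\|U\|^2$. Leave the inputs of $G$ unchanged. The change in $\widehat J$ is bounded by a quantity that does not depend on $G$, and whose mean tends to zero by the $L^1$ law of large numbers.

The modified objective has bounded differences $O(1/n)$ in the independent triples $(\mathbf S_i,\mathbf V_i,\eta_i)$. It is also $k^{-1/2}$-Lipschitz in $G$ for the uniform norm. McDiarmid's inequality and a union bound over the covers give
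$$\sup_{G\in\mathcal G_k}|\widehat J(G)-J(G)|=o_P(1). \tag{2}$$

**Upper bound.** We show that
$$\limsup_k J(G_k^*)\le\sqrt{\Phi^*}. \tag{3}$$
Matching $\mathbf U_i$ with $\mathbf U_i'$ gives $J(G_k^*)\le\sqrt{\mathsf M(\nu^*)}$.

Next let $\gamma$ couple $\pi$ and $\nu^*$, with $I(\gamma)<R'<R$. Let $w$ be the density of $\gamma^{\otimes k}$ with respect to the product of its marginals, reset to zero wherever it exceeds $e^{kR'}$. By the law of large numbers, the discarded mass $\delta_k$ tends to zero.

Put $w_{ij}=w(\mathbf U_i,\mathbf U_j')/(n-1)$ for $i\neq j$ and $w_{ii}=0$. Let $a_i$ and $a_j'$ be the row and column sums. Given $\mathbf U_i$, the terms of $a_i$ are independent. The conditional mean of $a_i$ lies in $[0,1]$ and has expectation $1-\delta_k$, and its conditional variance is at most $e^{kR'}/(n-1)$. Hence
$$\mathbb E(1-a_i)^2\le\delta_k+e^{kR'}/(n-1)\to0,$$
and likewise for $a_j'$. Kantorovich duality, with test functions vanishing at the origin, gives
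$$n\sqrt k\,\widehat J(G_k^*)\le\sum_{i,j}w_{ij}\|\mathbf U_i-\mathbf U_j'\|+\sum_i|1-a_i|\,\|\mathbf U_i\|+\sum_j|1-a_j'|\,\|\mathbf U_j'\|.$$
By Cauchy–Schwarz, $\limsup J(G_k^*)\le(\int c\,d\gamma)^{1/2}$. Mixing an optimal coupling for $\mathsf D_R(\nu^*)$ with a small multiple of $\pi\otimes\nu^*$ makes its information strictly less than $R$, at arbitrarily small cost. This proves (3).

**Lower bound.** Take any deterministic $G_k\in\mathcal G_k$. Match $\mathbf U_i'$ to $\mathbf U_{\tau(i)}$ by an optimal permutation $\tau$, and draw $i$ uniformly and independently of the data. Let $A=\{\tau(i)=i\}$, and let $L$ be the empirical law of the $k$ site pairs of $(\mathbf U_{\tau(i)},\mathbf U_i')$. Then $J(G_k)=\mathbb E(\int c\,dL)^{1/2}$, and $L_2$ is distributed as $\nu_{G_k}$.

The expected second moments of $L$ are bounded, so every subsequence has a further subsequence along which $(L,1_A)$ converges in law to some $(\Lambda,\chi)$. Since $\mathbf U_{\tau(i)}\sim\pi^{\otimes k}$ and $\mathbf S_i\sim\pi_S^{\otimes k}$, we have $\Lambda_1=\pi$ and $\Lambda_2\in\mathcal N$ almost surely.

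For bounded continuous $f$, put $\bar f(u,u')=f(u,u')-\log\int e^{f(t,u')}\pi(dt)$. For $j\ne i$, the vector $\mathbf U_j$ is independent of $\mathbf U_i'$, so $\mathbb E\exp\sum_l\bar f(U_j^l,U_i'^{\,l})=1$. A union bound over $j$ yields, for each $\delta>0$,
$$\mathbb P\Big(A^c,\ \int\bar f\,dL>R+\delta\Big)\le ne^{-k(R+\delta)}\to0 .$$
The sets $\{\gamma:\int\bar f\,d\gamma>R+\delta\}$ are open. By separability, countably many of them have the same union as all of them. The portmanteau theorem shows that, almost surely on $\{\chi=0\}$, $\int\bar f\,d\Lambda\le R$ for all $f$. Jensen's inequality and the Donsker–Varadhan formula then give $I(\Lambda)\le R$. Therefore $\int c\,d\Lambda\ge\mathsf D_R(\Lambda_2)$ on $\{\chi=0\}$.

On $A$, the matched samples share their predictor. Writing $\mathbf V'=G_k(\mathbf S,\eta)$ and applying $\mu$ sitewise, we have
$$k^{-1}\|\mathbf V-\mathbf V'\|^2=\sigma^2+k^{-1}\|\mathbf V'-\mu(\mathbf S)\|^2+\zeta_k,\qquad \mathbb E|\zeta_k|\to0 .$$
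Indeed, $k^{-1}\|\mathbf V-\mu(\mathbf S)\|^2\to\sigma^2$ in $L^1$. Given $(\mathbf S,\eta)$, the cross term is centered, with variance at most
$$4k^{-2}\|\mathbf V'-\mu(\mathbf S)\|^2\,\max_l\operatorname{tr}\operatorname{Cov}(V^l\mid S^l).$$
The maximum of $k$ identically distributed integrable variables has mean $o(k)$, so Cauchy–Schwarz shows that the cross term tends to zero in $L^1$.

It follows that
$$J(G_k)\ge\mathbb E\Big[1_A\,m_\delta(L_2)+1_{A^c}\Big(\int c\,dL\Big)^{1/2}\Big]-\delta-o(1).$$
Passing to the limit by lower semicontinuity and letting $\delta\to0$, we obtain along the subsequence
$$\liminf J(G_k)\ge\mathbb E\sqrt{\Phi_R(\Lambda_2)}. \tag{4}$$

**Conclusion.** By (4), $\mathbb E\,d_w(\nu_{G_k},\mathcal N^*)\to0$ along any subsequence with $\limsup J(G_k)\le\sqrt{\Phi^*}$. Thus for each $\delta>0$ there is $\delta'>0$ such that, for large $k$, every $G\in\mathcal G_k$ with $J(G)\le\sqrt{\Phi^*}+\delta'$ satisfies $\mathbb E\,d_w(\nu_G,\mathcal N^*)\le\delta$. Finally, (2), (3) and Assumption 2.2(c) give $J(\widehat G)\le\sqrt{\Phi^*}+o_P(1)$. ∎

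### A.2 Proof of Theorem 3.1

Let $\gamma$ be the law of $(U,U')$, and let $\nu=\gamma_2$. The first two steps do not use full recall.

**A Lagrange multiplier.** The function $\mathsf D$ is finite and nonincreasing. It is convex, because $I$ is convex when the first marginal is fixed. It also tends to zero at infinity: take $U'$ to be a conditionally independent copy of $U$ given its cell in a fine finite partition. Since $\mathsf D(R)>0$, there is a subgradient $-\epsilon<0$ at $R$.

Call a coupling $\gamma'$ admissible if $\gamma_1'=\pi$ and $\gamma_2'\in\mathcal N$. Every admissible $\gamma'$ with finite information satisfies
$$\int c\,d\gamma'+\epsilon I(\gamma')\ge\mathsf D(I(\gamma'))+\epsilon I(\gamma')\ge\mathsf D(R)+\epsilon R .$$
Hence $I(\gamma)=R$, and $\gamma$ minimizes the left side.

**The form of the optimizer.** We use the device of Blahut (1972). We have $\mathrm{KL}(\gamma'\|\pi\otimes\nu)\ge I(\gamma')$, with equality at $\gamma$. So $\gamma$ also minimizes $\epsilon^{-1}\int c\,d\gamma'+\mathrm{KL}(\gamma'\|\pi\otimes\nu)$.

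Put $\kappa(u,s')=\int K(u,u')\,\nu(dv'\mid s')$. By the chain rule, this last objective equals
$$\int(-\log\kappa)\,d\gamma'_{U,S'}+\mathrm{KL}(\gamma'_{U,S'}\|\pi\otimes\pi_S)$$
plus the mean relative entropy of $\gamma'(dv'\mid u,s')$ with respect to $K(u,u')\nu(dv'\mid s')/\kappa(u,s')$. The conditional law of $V'$ is unconstrained, so the added term vanishes at $\gamma$.

The cost $-\log\kappa$ is nonnegative, and it is integrable by Jensen's inequality. Lemma B.1 therefore gives positive finite functions $g,z$ such that, with $\omega=g\pi$,
$$\gamma(du,du')=\frac{K(u,u')}{z(s')}\,\omega(du)\,\nu(du'),\qquad K\omega(s',v')=z(s')\quad\nu\text{-a.e.} \tag{5}$$
The second identity holds because $\gamma_2=\nu$.

**Proof of (a).** By full recall and Assumption 2.1, $K\omega(s',v')=z(s')$ holds $\pi_S\otimes\pi_V$-almost everywhere. So for $\pi_S$-almost every $s'$, the measure
$$B\mapsto\frac1{z(s')}\int K(s,s')\,\omega(ds\times B)$$
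is absolutely continuous with respect to $\pi_V$, and its $K$-transform equals $1$ $\pi_V$-almost everywhere. By Lemma B.2(b), these measures all coincide with one measure $\omega_2$, which is nonzero and finite on bounded sets.

Fix a bounded $B_0$ with $\omega_2(B_0)>0$, and put $\omega_1=\omega(\cdot\times B_0)/\omega_2(B_0)$. For every bounded Borel $B$, both $\omega(\cdot\times B)$ and $\omega_2(B)\,\omega_1$ have transform $\omega_2(B)\,z$, $\pi_S$-almost everywhere. Lemma B.2(b) gives $\omega=\omega_1\otimes\omega_2$. In particular, $\omega_1$ is equivalent to $\pi_S$ and $\omega_2$ to $\pi_V$.

Since $K\omega_1=z$ almost everywhere for $\pi_S$, (5) shows that $K\omega_2(v')=1$ also holds $\nu$-almost everywhere. Thus
$$\gamma(du\mid u')=\frac{K(s,s')\,\omega_1(ds)}{z(s')}\cdot K(v,v')\,\omega_2(dv) \tag{6}$$
is a product of two probability kernels, depending on $s'$ and on $v'$ respectively. This proves (a).

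**Proof of (b).** By (a), $I(S;V)\le I(S;S')\le R<\infty$. The chain rule and (a) give
$$R=I(S;U')+I(V;U',S)-I(S;V)=I(S;S')+I(V;V')-I(S;V).$$

**Proof of (c).** Let $\gamma^S$ and $\gamma^V$ be the laws of $(S,S')$ and $(V,V')$. By (6) and Lemma B.1, $\gamma^S$ uniquely minimizes $\int c\,d\theta+\epsilon I(\theta)$ over couplings $\theta$ of $\pi_S$ with itself.

We claim that $\gamma^V$ uniquely minimizes the same functional over laws $\theta$ on $\mathcal V^2$ with $\theta_1=\pi_V$. Let $g_2=d\omega_2/d\pi_V$. By (6), the density of $\gamma^V$ with respect to the product of its marginals is $g_2(v)K(v,v')$. Its cost and information are finite, so $\log g_2\in L^1(\pi_V)$. Whenever the functional is finite,
$$\epsilon^{-1}\int c\,d\theta+I(\theta)=\mathrm{KL}\big(\theta\,\big\|\,K(v,v')\,\omega_2(dv)\,\theta_2(dv')\big)+\int\log g_2\,d\pi_V .$$
Now $K\omega_2=1$ on a dense subset of $\mathcal V$, so $K\omega_2\le1$ on $\mathcal V$ by Fatou's lemma. The reference measure above thus has mass at most one. Hence the relative entropy is nonnegative, and it vanishes exactly when $\theta$ equals the reference measure, as $\gamma^V$ does.

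In that case $K\theta_2=1/g_2$ holds $\pi_V$-almost everywhere. By continuity this determines $K\theta_2$ on $\mathcal V$. Lemma B.2(a) then determines $\theta_2$, and hence $\theta$. The claim follows.

Finally, consider two instances of the theorem with the same marginals and the same value of $R+I(S;V)$, and with multipliers $\epsilon$ and $\tilde\epsilon$. By (b), the pairs $(\gamma^S,\gamma^V)$ and $(\tilde\gamma^S,\tilde\gamma^V)$ have the same total information. Optimality of the second pair at $\tilde\epsilon$ shows that its total cost is at most that of the first. It is therefore optimal at $\epsilon$ as well, and uniqueness makes the pairs equal. ∎

### A.3 Proof of Theorem 3.2

Borel injections preserve $C_W$. Also $C_W(X^{1:b};Y^{1:b})\ge b\,C_W(X;Y)$. Indeed, a variable $W$ that makes the two blocks conditionally independent does so at each site, and $I(X^{1:b},Y^{1:b};W)\ge\sum_lI(X^l,Y^l;W)$. So we may assume $b=1$.

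**Minimizers of $\mathsf M$.** These are the laws in $\mathcal N$ concentrated on
$$\{(s,v):\ \|v-\mu(s)\|=\operatorname{dist}(\mu(s),\mathcal V)\}.$$
This set is Lebesgue-null by Fubini's theorem. If a minimizer has full recall, then for almost every $s$ the defining equality holds on all of $\mathcal V$, so $\mathsf M$ is constant.

In all cases, a measurable nearest-point selection gives a minimizer concentrated on a graph. By Assumption 2.1, it lacks full recall. Therefore, at any rate,
$$\text{success implies }\ \mathsf D(R)<\min\mathsf M. \tag{7}$$

**Minimizers of $\mathsf D_R$.** Let $(U,U')$ attain $\mathsf D(R)$, with $U'\sim\nu$. Since $I(U;U')\le R<C_W$, the chain $S-U'-V$ is impossible. In particular $\mathsf D(R)>0$, since otherwise $U'=U$. Theorem 3.1(a) then shows that $\nu$ lacks full recall. Together with the previous paragraph, this proves the first assertion and (a).

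For (b), suppose that $\nu$ is not Lebesgue-singular. Then $K\omega(s',v')=z(s')$ on a set of positive Lebesgue measure, by (5). Up to a Gaussian factor, $K\omega$ is a Laplace transform. So $\{K\omega<\infty\}$ is convex, and $K\omega$ is real-analytic on its interior $\Omega$, which contains almost every point of that set.

A smooth function has zero gradient almost everywhere on a level set. Applying this for each $s'$ gives $\nabla_{v'}K\omega=0$ on a subset of $\Omega$ of positive measure, and hence on all of $\Omega$. On a box around any $u_0\in\Omega$, the function $K\omega$ thus depends only on $s'$.

It follows that the probability measure proportional to $K(u,u_0)\,\omega(du)$ has a moment generating function that factorizes near zero. Hence $\omega$ is a product measure. By (5) this gives $S-U'-V$, a contradiction. ∎

### A.4 Proofs of Theorems 3.3(a) and 3.4

Write $\ell(t)=\frac12\log\frac1{1-t}$.

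**Lower bounds.** Suppose a geometry of block length $b$ succeeds at rate $R$ for some $\Sigma$. Since $\pi$ has no atoms, $I(U;U)=\infty$, and so $\mathsf D(bR)>0$. By (7), Theorem 3.1 applies. The variables $X^l$ are functions of $S$, and the $Z^l$ are functions of $V$. For unit vectors $e\in\mathbb R^p$ and $f\in\mathbb R^m$, define
$$\alpha_l(e)=\operatorname{Var}\mathbb E[e^\top X^l\mid S'],\qquad\beta_l(f)=\operatorname{Var}\mathbb E[f^\top Z^l\mid V'].$$
By the Markov chain, $e^\top\Sigma f$ is the covariance of these two conditional expectations. Hence
$$(e^\top\Sigma f)^2\le\alpha_l(e)\,\beta_l(f). \tag{8}$$

The Gaussian maximum entropy bound gives $I(e^\top X^l;S')\ge\ell(\alpha_l(e))$, and likewise for $Z^l$. Mutual information is superadditive over independent coordinates. So for any orthonormal bases $(e_i)$ and $(f_j)$, Theorem 3.1(b) gives
$$b(R+I_0)\ge\sum_{l=1}^b\Big\{\sum_{i=1}^p\ell(\alpha_l(e_i))+\sum_{j=1}^m\ell(\beta_l(f_j))\Big\}. \tag{9}$$

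Take the singular bases of $\Sigma$. From (8), (9) and the inequality $(1-\alpha)(1-\beta)\le(1-\sqrt{\alpha\beta})^2$, we get
$$R\ge\sum_i\log\frac1{1-r_i}-I_0=\frac12\sum_i\log\frac{1+r_i}{1-r_i}.$$
The last expression equals $C_W(X;Y)$ (Satpathy and Cuff, 2015). This is the lower bound in Theorem 3.3(a).

Now let $R$ be smaller than the right side of (1), and fix a geometry. If it succeeds for no $\Sigma$, there is nothing to prove. Otherwise, by Theorem 3.1(c), the functions $\alpha_l,\beta_l$ are the same for every $\Sigma$ at which it succeeds.

If $\min_e\alpha_l(e)\cdot\min_f\beta_l(f)\ge r_1^2$ for every $l$, then (9) contradicts the choice of $R$. So $\alpha_l(e)\beta_l(f)<r_1^2$ for some $l,e,f$. By (8), the geometry fails whenever $(e^\top\Sigma f)^2>\alpha_l(e)\beta_l(f)$. This is an open condition, and it holds when $e,f$ are leading singular vectors of $\Sigma$.

**A family of geometries.** In singular coordinates, a block consists of independent pairs $(X_i,Z_i)$ of standard normals with correlations $r_i$, together with unpaired standard normal coordinates. Indices now run over the whole block, which has $q=b(p+m)$ coordinates.

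Choose $\alpha_i,\beta_j\in(0,1)$ with $\alpha_i\beta_i>r_i^2$ for each pair, and put $\rho_i=\sqrt{\alpha_i}$. Define
$$S_i=\Big(\frac{\rho_i}{1-\alpha_i}\Big)^{1/2}X_i,\qquad V_j=\frac{Z_j}{\sqrt{1-\beta_j}},\qquad R_b=\sum_i\ell(\alpha_i)+\sum_j\ell(\beta_j)-bI_0 .$$

For an admissible coupling, express $U'$ in the unscaled coordinates $(X',Z')$. Let $\xi\in\mathbb R^q$ have entries $(X_i-\rho_iX_i')/\sqrt{1-\alpha_i}$ and $(Z_j-Z_j')/\sqrt{1-\beta_j}$. Using $\mathbb EX_i'^2=1$, and writing $h$ for differential entropy, we find
$$\mathbb E\,c(U,U')=\mathbb E\|\xi\|^2-\sum_i\frac{1-\rho_i}{1+\rho_i},\qquad I(U;U')=R_b+\frac q2\log(2\pi \mathrm e)-h(\xi\mid U').$$
By the maximum entropy bound, $I(U;U')\le R_b$ implies $\mathbb E\|\xi\|^2\ge q$. Equality holds exactly when $\xi\sim N(0,I_q)$ is independent of $U'$.

In the equality case, characteristic functions determine the law of $(X',Z')$. It is centered Gaussian with
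$$\operatorname{Var}X_i'=1,\qquad\operatorname{Var}Z_j'=\beta_j,\qquad\operatorname{Cov}(X_i',Z_i')=r_i/\rho_i,$$
and all other covariances zero. This covariance matrix is positive definite because $\alpha_i\beta_i>r_i^2$. So equality is achievable, and $\mathsf D_{R_b}$ has a unique minimizer, which has full recall. Moreover $\mathsf D(R_b)<q$.

**Upper bounds.** Let $R$ exceed the claimed threshold. Choose parameters for a single site with $R_1<R$, as follows.

- For Theorem 3.3(a), take $\alpha_i=\beta_i$ slightly above $r_i$, and take the unpaired parameters close to zero.
- For Theorem 3.4, take $\alpha_i\equiv\alpha$ and $\beta_j\equiv\beta$ slightly above a minimizer in (1).

Use these values at all $b$ sites, except that every $\beta_j$ at the first site is replaced by $1-t$, where $t=(1-r_1^2)/q$. For large $b$, this increases those $\beta_j$ and gives $R_b=bR_1+O(\log b)<bR$. Decrease $t$ until $R_b=bR$. Then
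$$\min\mathsf M=\sigma^2\ge(1-r_1^2)/t\ge q>\mathsf D(bR),$$
so the geometry succeeds at rate $R$.

In the second construction, the scaling is isotropic at each site, so the same geometry works for every $\Sigma$. There, and in the first construction when $p=1$, $F$ is a multiple of the identity. Rescaling $F$ and $T$ by a common constant does not affect success and gives $F=\mathrm{id}$. ∎

### A.5 Proof of Theorem 3.3(b)

Let $a=P(X\ne Y)$, define $a_1\in(0,\frac12)$ by $(1-2a_1)^2=1-2a$, and let $h_2$ be binary entropy. Wyner (1975) proved that $C_W=H(X,Y)-2h_2(a_1)$. By Theorem 3.2, only the upper bound remains.

For each of the $2b$ bits in a block, choose $\delta_j\in(0,a_1)$ and scale the bit by $t_j$, where $t_j^2=\log\frac{1-\delta_j}{\delta_j}$. Put $R_b=bH(X,Y)-\sum_jh_2(\delta_j)$. Let $\xi_j$ indicate that bit $j$ differs between $U$ and $U'$. If $I(U;U')\le R_b$, then concavity of $h_2$ gives
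$$\sum_jh_2(\delta_j)\le H(\xi\mid U')\le\sum_jh_2(\mathbb E\xi_j)\le\sum_jh_2(\delta_j)+\sum_jt_j^2(\mathbb E\xi_j-\delta_j).$$
So the cost is at least $\sum_jt_j^2\delta_j$. Equality holds exactly when the $\xi_j$ are independent Bernoulli$(\delta_j)$ variables, independent of $U'$.

This noise channel is invertible, so it determines the law of $U'$. Its sites are independent pairs of uniform bits with correlation $(1-2a)/\{(1-2\delta_j)(1-2\delta_{j'})\}<1$, where $j,j'$ are the two bits of the site. This law is admissible and has full recall.

Take all $\delta_j$ close to $a_1$, and then send the parameter of one response bit $j_0$ toward zero. The cost stays bounded, while $\min\mathsf M\ge at_{j_0}^2\to\infty$. So the geometry eventually succeeds at rate $R_b/b$. The last modification adds at most $\log2$ to $R_b$, and letting $b\to\infty$ completes the proof. ∎

### A.6 Proof of Corollary 3.5

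The first claim is Theorem 3.4 with $p=m=1$. For cLSDM, $\min\mathsf M=b\lambda^2(1-r_1^2)$. The Gaussian distortion-rate bound, applied to the predictor alone, gives $\mathsf D(bR)\ge be^{-2R}$. The second claim follows from (7). ∎

## B Supporting Results

**Lemma B.1** (Csiszár, 1975; Rüschendorf and Thomsen, 1993; in this form, Nutz, 2022, Theorem 4.2). Let $\rho_1,\rho_2$ be probability measures on Polish spaces, and let $C\ge0$ be measurable and $\rho_1\otimes\rho_2$-integrable. Then $\int C\,d\theta+\mathrm{KL}(\theta\|\rho_1\otimes\rho_2)$ has a unique minimizer among couplings of $\rho_1$ and $\rho_2$. A coupling is this minimizer if and only if it has a density $g_1(a)g_2(a')e^{-C(a,a')}$ with respect to $\rho_1\otimes\rho_2$, for some positive finite measurable $g_1,g_2$.

**Lemma B.2.** Two nonnegative Borel measures $\theta,\theta'$ on a Euclidean space are equal in each of the following cases.

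- (a) They are finite, and $K\theta=K\theta'$ holds $(\theta+\theta')$-almost everywhere.
- (b) They are absolutely continuous with respect to a tame law $\rho$, and $K\theta=K\theta'<\infty$ holds $\rho$-almost everywhere.

**Proof.** (a) The difference $\Delta=\theta-\theta'$ satisfies $\iint K\,d\Delta\,d\Delta=0$. The Gaussian has a strictly positive Fourier transform, so the Fourier transform of $\Delta$ vanishes.

(b) If $\rho$ has compact support, both measures are finite and (a) applies. Otherwise, work in the affine hull of the support of $\rho$. The Laplace transforms of $e^{-\|a\|^2/\epsilon}\theta(da)$ and $e^{-\|a\|^2/\epsilon}\theta'(da)$ are finite and equal on a set of positive Lebesgue measure. Both are analytic on the interior of its convex hull, which contains almost all of the set. They therefore agree on an open set, and uniqueness of Laplace transforms gives $\theta=\theta'$. ∎
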